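# On the Stable Solvability of Quasiconvex Polynomial Programming Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a continuous polynomial over a nonempty subset of a real Banach space defined by finitely many quasiconvex continuous polynomial inequalities. The objective is assumed to be quasiconvex and bounded from below on this set. Let $W$ be the space of continuous linear functionals that are bounded on a feasible sublevel set, taken at a level above the infimum. If $W$ is closed in the dual space, then the problem and its small perturbations by elements of $W$ have solutions. Otherwise, the perturbations for which a solution exists form a set of the first category in $W$, with respect to a natural complete norm. For a quadratic objective and convex quadratic constraints in a Hilbert space, the criterion says that one explicit operator has closed range. The existence theorems of Dong and Tam for Legendre forms and for finite-rank operators are special cases.

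## 1. Introduction

Frank and Wolfe [12] showed that a quadratic function attains a finite infimum over a polyhedron. In Euclidean spaces, nonlinear constraints were treated by Luo and Zhang [15] for quadratic programs, by Belousov and Klatte [3] for convex polynomials, and by Bank and Mandel [2] and Obuchowska [17] for quasiconvex polynomials. Martínez-Legaz, Noll and Sosa [16] allowed polynomial objectives with a convex feasible sublevel set. Recent finite-dimensional results are due to Lee, Li and Pham [14] and to Del Pia and Sommerfeld [6].

In infinite dimensions a further hypothesis is needed. Bonnans and Shapiro [4, Theorem 3.128] used Legendre forms for quadratic programs with linear constraints. For convex quadratic programs with finitely many convex quadratic constraints in a Hilbert space, Dong and Tam [8, Theorem 3.2] proved that a finite infimum is attained if the quadratic part of the objective is a Legendre form. They reached the same conclusion when all the operators have finite rank [8, Theorem 3.9], and studied nonconvex objectives in [9]. Closedness and range conditions appear in Schochetman, Smith and Tsui [18] for linear constraints and in Gonzalez Zerbo, Maestripieri and Martínez Pería [13] for one quadratic constraint.

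Our aim is to replace the Legendre hypothesis of [8] by an exact condition, within a larger class of problems. In Theorem 3.5 the space is any real Banach space, and the data are continuous polynomials of any degree. The constraint functions are quasiconvex, and the objective is quasiconvex and bounded from below on the nonempty feasible set. We prove that a solution exists if the functionals bounded on a sublevel set form a closed subspace. This condition is necessary and sufficient for *stable solvability*, that is, for solutions to persist under small linear perturbations in every direction in which the infimum stays finite for both signs. When the condition fails, a generic perturbation of this kind has no solution. To our knowledge this criterion is new even for convex quadratic programs. In finite dimensions it holds automatically, and we claim no novelty there.

The proofs in [8, 16] use recession directions, which an unbounded convex set in a Banach space may lack. We use instead a seminorm generated by a sublevel set. Lemma 3.1 is a quantitative form of the observation, used in [16], that a polynomial bounded on a convex set with interior is constant along its recession directions. The separation of bounded from unbounded constraints is in the spirit of Clark's theorem (see [10]).

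Section 2 fixes the notation and collects the tools. Section 3 contains the main theorem, its quadratic form, and an answer to the question at the end of [8] under the Legendre hypothesis used there. Section 4 closes with an open question.

## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$. A *polynomial* on $X$ is the sum of a constant and finitely many functions $x\mapsto A_k(x,\dots,x)$, where $A_k$ is a continuous symmetric $k$-linear form. Thus all our polynomials are continuous. The letter $\kappa$ denotes positive constants which may change from one occurrence to the next.

**Definition 2.1.** A function $p$ is *quasiconvex* on a convex set $C$ if $p((1-t)x+ty)\le\max\{p(x),p(y)\}$ for all $x,y\in C$ and $t\in[0,1]$.

**Definition 2.2.** (See [4, 8].) A continuous quadratic form $Q$ on a Hilbert space is a *Legendre form* if it is weakly lower semicontinuous and if $x_n\rightharpoonup x$ and $Q(x_n)\to Q(x)$ together imply $x_n\to x$.

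We use the following standard facts, the first of which is Banach's closed range theorem.

**Proposition 2.3.** *For a bounded operator $A$ between Banach spaces, the following are equivalent: $A$ has closed range; $A^*$ has closed range; $\|Ax\|\ge\gamma\operatorname{dist}(x,\ker A)$ for some $\gamma>0$ and all $x$. Whether $A$ has closed range is unaffected by restricting it to a closed subspace of finite codimension, or by adding a bounded finite-rank operator. A positive semidefinite operator on a Hilbert space has closed range if and only if its square root does.*

**Proposition 2.4.** (See [11] and [7, Chapter V].) *If a Banach space admits a nonzero real function with bounded support and Lipschitz Fréchet derivative, then it is superreflexive, and hence reflexive.*

**Lemma 2.5.** *Let $C$ be convex with $0\in C$, and let $p$ be a polynomial of degree at most $d$ with $|p|\le\beta$ on $C$. Then, with $\kappa$ depending only on $d$,*
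$$|D^kp(0)(x_1,\dots,x_k)|\le\kappa\beta\qquad(1\le k\le d,\ \ x_1,\dots,x_k\in C-C).$$

*Proof.* First let $x_1,\dots,x_k\in C$. The polynomial $(t_1,\dots,t_k)\mapsto p(\sum t_ix_i)$ has degree at most $d$ and is bounded by $\beta$ on the simplex $\{t\ge0,\ \sum t_i\le1\}$. By equivalence of norms in finite dimensions, its coefficients are bounded by $\kappa\beta$. The coefficient of $t_1\cdots t_k$ is $D^kp(0)(x_1,\dots,x_k)$. Multilinearity extends the estimate to $C-C$. $\square$

Put $I=\{1,\dots,m\}$. We study the problem
$$\min f(x)\quad\text{subject to}\quad x\in F:=\{x\in X\mid g_i(x)\le0,\ i\in I\}\tag{P}$$
under the following assumption.

**(A)** *The functions $g_0:=f,g_1,\dots,g_m$ are polynomials, $g_1,\dots,g_m$ are quasiconvex on $X$, $F\neq\emptyset$, $f$ is quasiconvex on $F$, and $f^*:=\inf_Ff>-\infty$.*

For $u\in X^*$, let $(P_u)$ be the problem of minimizing $f+u$ over $F$, and let $\operatorname{val}(u)$ be its infimum. The function $f+u$ need not be quasiconvex on $F$.

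**Definition 2.6.** Under (A), problem (P) is *stably solvable* if the following holds for every $u\in X^*$: whenever $\operatorname{val}(tu)>-\infty$ for all real $t$ near $0$, the problem $(P_{tu})$ has a solution for all $t$ near $0$.

Taking $u=0$, we see that a stably solvable problem has a solution.

Let $Y$ be the closed linear span of $F-F$. Let $I^<$ be the set of $i\in I$ such that $g_i$ is not identically zero on $F$. We call $x\in F$ *strictly feasible* if $g_i(x)<0$ for all $i\in I^<$.

**Lemma 2.7.** *Assume (A). For $i\in I\setminus I^<$, the function $g_i$ vanishes on the affine space $F+Y$. The strictly feasible points are dense in $F$, and they are interior points of $F$ relative to $F+Y$.*

*Proof.* For the first assertion, move a point of $F$ to the origin and apply Lemma 2.5 with $C=F$ and $\beta=0$. The last assertion then follows by continuity.

Let $x\in F$, and choose $x_i\in F$ with $g_i(x_i)<0$ for each $i\in I^<$. The product $\prod_{i\in I^<}g_i$ is a nonzero polynomial on the affine hull of $x$ and these points. It is therefore nonzero on a dense subset of their convex hull, and this subset consists of strictly feasible points. $\square$

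Fix $\eta>f^*$ and define
$$L=\{x\in F\mid f(x)\le\eta\},\qquad J=\{i\in I\mid \inf\nolimits_Lg_i>-\infty\},$$
$$W=\{u\in X^*\mid u\text{ is bounded on }L\},\qquad\|u\|_W=\|u\|+\sup_{y\in L-L}\langle u,y\rangle .$$
Then $I\setminus I^<\subset J$, and $g_j$ is bounded on $L$ for each $j\in J\cup\{0\}$. The space $(W,\|\cdot\|_W)$ is complete. Let $\Omega$ be the interior, in this Banach space, of $\{u\in W\mid\operatorname{val}(u)>-\infty\}$.

Choose a strictly feasible $x_0$ with $f(x_0)<\eta$. Then $L$ is a convex neighbourhood of $x_0$ in $x_0+Y$, so
$$\rho(y)=\inf\{t>0\mid y\in t(L-L)\}$$
is a continuous seminorm on $Y$. Let $Z$ be the completion of $(Y/\ker\rho,\rho)$, and let $\pi\colon Y\to Z$ be the canonical map. It is bounded, has dense range, and satisfies $\|\pi y\|=\rho(y)$. Since $\{\rho<1\}\subset L-L\subset\{\rho\le1\}$,
$$W=\{u\in X^*\mid u|_Y=\pi^*\zeta\text{ for some }\zeta\in Z^*\},\qquad\|u\|_W=\|u\|+\|\zeta\|.\tag{2.1}$$

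## 3. Optimal solution existence

We begin with four lemmas. In the first three we assume (A) and translate so that $x_0=0$. Then $F\subset Y$ and $\rho\le1$ on $L$.

**Lemma 3.1.** *If a polynomial $p$ on $Y$ is bounded on $L$, then $p=\bar p\circ\pi$ for a polynomial $\bar p$ on $Z$. In particular, $p$ is $\rho$-continuous and bounded on $\rho$-bounded sets, and for each fixed $x\in Y$,*
$$|D^kp(x)(y_1,\dots,y_k)|\le\kappa\,\rho(y_1)\cdots\rho(y_k)\qquad(y_1,\dots,y_k\in Y).\tag{3.1}$$

*Proof.* Lemma 2.5 gives (3.1) at $x=0$. Hence each form $D^kp(0)$ passes to $Y/\ker\rho$ and extends continuously to $Z$. Taylor's formula defines $\bar p$. The remaining assertions follow from $p=\bar p\circ\pi$. $\square$

**Lemma 3.2.** *There is $\kappa_0>0$ such that*
$$\rho(x)\le\kappa_0\,(1+f(x)-f^*)\qquad(x\in F).\tag{3.2}$$
*Moreover, $0\in\Omega$, and $J$, $W$, $\Omega$ do not depend on $\eta$. Different values of $\eta$ give equivalent norms on $W$.*

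*Proof.* Let $x\in F$ with $\rho(x)>2$. Then $x\notin L$, so $f(x)>\eta>f(0)$. By quasiconvexity, $\varphi(t)=f(tx)-f^*$ satisfies $0\le\varphi\le f(x)-f^*$ on $[0,1]$. Hence $|\varphi'|\le\kappa(f(x)-f^*)$ on $[0,1]$, where $\kappa$ depends only on $\deg f$. For $t=2/\rho(x)$ we have $tx\in F\setminus L$. Therefore
$$\eta-f(0)<\varphi(t)-\varphi(0)\le\frac{2\kappa\,(f(x)-f^*)}{\rho(x)},$$
and (3.2) follows. If $\|u\|_W\le1/\kappa_0$, then (3.2) gives $f+u\ge f^*-1$ on $F$. Thus $0\in\Omega$.

Let $L'$ and $J'$ correspond to another level $\eta'>f^*$. By (3.2), $L'$ is $\rho$-bounded. So $L'-L'\subset\kappa(L-L)$, and $J\subset J'$ by Lemma 3.1. Exchanging the two levels proves the remaining claims. $\square$

The next lemma replaces the use of recession directions.

**Lemma 3.3.** *For each $x\in Y$ and $\varepsilon>0$ there is $x'\in Y$ with $\rho(x'-x)<\varepsilon$ which satisfies all constraints with index in $I\setminus J$, as well as all constraints satisfied by $x$.*

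*Proof.* Fix $i\in I\setminus J$ and $t\in(0,1)$, and put $q(y)=g_i((1-t)x+ty)$ for $y\in Y$. By quasiconvexity, $q\le\max\{g_i(x),0\}$ on $L$.

Suppose that $q>0$ on $L$. Then $q$ is bounded on $L$. By Lemma 3.1 it is bounded on the $\rho$-bounded set $t^{-1}(L-(1-t)x)$. This means that $g_i$ is bounded on $L$, contrary to $i\notin J$.

Hence there is $y\in L$ such that $\tilde x=(1-t)x+ty$ satisfies $g_i(\tilde x)\le0$. Since $y\in F$, quasiconvexity shows that $\tilde x$ satisfies every constraint that $x$ does. Also $\rho(\tilde x-x)\le t(1+\rho(x))$. Apply this step successively to the indices in $I\setminus J$, each time with $t$ small enough. $\square$

The structure of odd quasiconvex forms used below is known in $\mathbb R^n$ (see [1]). We include a proof.

**Lemma 3.4.** *Let $g$ be a quasiconvex polynomial on a Banach space $Y$, with $g(0)<0=g(\bar x)$. Then the nonzero homogeneous term of lowest degree of $h\mapsto g(\bar x+h)$ equals $\ell(h)^k$, where $k$ is odd, $\ell$ is linear, and $\ell(\bar x)>0$.*

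*Proof.* Let $p$ be this term and $k$ its degree. Since $p(h)=\lim_{t\downarrow0}t^{-k}g(\bar x+th)$, the function $p$ is quasiconvex. For $y$ near $0$ we have $g\le0$ on the segment $[\bar x,y]$, so $p\le0$ near $-\bar x$. A nonzero polynomial cannot vanish on an open set, so $p(e)<0$ for some $e$. The inequality $0=p(0)\le\max\{p(e),p(-e)\}$ forces $k$ to be odd.

Now $-p(h)=p(-h)$ is quasiconvex too. Thus $V=\{p=0\}$ is convex and invariant under scalar multiplication, so it is a subspace. Each line $h+\mathbb Re$ meets $V$, because $p$ has odd degree on it. Hence $Y=V\oplus\mathbb Re$.

For $v\in V$ and $s\in\mathbb R$, the point $e+sv$ is the midpoint of $2e$ and $2sv$, so $p(2e)\le p(e+sv)\le0$. A bounded polynomial in $s$ is constant. By homogeneity, $p(v+te)=t^kp(e)$. Thus $p=\ell^k$ with $\ell(v+te)=t\,p(e)^{1/k}$. Finally, $\ell\ne0$ and $\ell\le0$ near $-\bar x$, so $\ell(\bar x)>0$. $\square$

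We can now state the main result.

**Theorem 3.5 (Frank-Wolfe-type Theorem 1).** *Assume (A), and let $x_0$ be any strictly feasible point. For $y\in Y$ put*
$$N(y)=\sum_{j\in J\cup\{0\}}\ \sum_{k\ge1}\big|D^kg_j(x_0)(y,\dots,y)\big|^{1/k},$$
*and let $M=\{y\in Y\mid N(y)=0\}$. The following statements are equivalent.*

(a) *$W$ is closed in the norm of $X^*$.*

(b) *There is $\gamma>0$ such that $N(y)\ge\gamma\operatorname{dist}(y,M)$ for all $y\in Y$.*

(c) *$(P_u)$ has a solution for every $u\in\Omega$.*

(d) *(P) is stably solvable.*

(e) *The set $\Sigma=\{u\in W\mid (P_u)\text{ has a solution}\}$ is of the second category in $(W,\|\cdot\|_W)$.*

*In particular, (P) has a solution if $W$ is closed. If $W$ is not closed, then for all $u$ in a residual subset of $\Omega$ the infimum of $(P_u)$ is finite and not attained.*

*Proof.* By Lemma 3.2 we may take $\eta>f(x_0)$. Translate so that $x_0=0$. For $j\in J\cup\{0\}$, let $\bar g_j$ be given by Lemma 3.1, and write $\bar f=\bar g_0$. The set
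$$U=\{z\in Z\mid\bar f(z)<\eta,\ \ \bar g_j(z)<0\text{ for }j\in J\cap I^<\}$$
is open and contains $0$.

We first show that $U$ is bounded. Let $y\in Y$ with $\pi y\in U$. By Lemma 2.7, $y$ satisfies all constraints in $J$. By Lemma 3.3, $y$ is a $\rho$-limit of feasible points. These eventually lie in $L$, because $f$ is $\rho$-continuous. Hence $\rho(y)\le1$. Since $\pi(Y)$ is dense and $U$ is open, $U$ lies in the closed unit ball of $Z$.

**(a) $\Leftrightarrow$ (b).** By (3.1), $N\le\kappa\rho$. If $N(y)\le\delta\le1$, then Taylor's formula gives $|g_j(y)-g_j(0)|\le2\delta$ for $j\in J\cup\{0\}$. For a sufficiently small fixed $\delta>0$, this implies $\pi y\in U$ and hence $\rho(y)\le1$. By homogeneity,
$$\delta\rho\le N\le\kappa\rho\quad\text{on }Y.\tag{3.3}$$
Thus $M=\ker\pi$, and (b) says that $\pi$ has closed range. The restriction map $X^*\to Y^*$ is a quotient map. So, by (2.1), (a) says that $\pi^*$ has closed range. Proposition 2.3 gives the equivalence.

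**(b) $\Rightarrow$ (c).** The range of $\pi$ is closed and dense, so $\pi$ is surjective and open. Let $\theta(t)=(\min\{t,0\})^4$. The function
$$z\mapsto\theta(\bar f(z)-\eta)\prod_{j\in J\cap I^<}\theta(\bar g_j(z))$$
is of class $C^2$ and is nonzero exactly on $U$. Its second derivative is bounded on bounded sets and vanishes outside the unit ball. By Proposition 2.4, $Z$ is reflexive.

Let $u\in\Omega$, with $u|_Y=\pi^*\zeta$, and let $\{x_n\}\subset F$ be a minimizing sequence for $(P_u)$. Choose $t>0$ with $(1+t)u\in\Omega$. On $F$ we have
$$(1+t)(f+u)\ge tf+\operatorname{val}((1+t)u).$$
Hence $\{f(x_n)\}$ is bounded, and by (3.2) so is $\{\pi x_n\}$. Passing to a subsequence, we may assume that $\pi x_n\rightharpoonup\bar z$.

The point $\bar z$ lies in the closed convex set $K=\overline{\pi(F)}$. By continuity, $\bar g_j\le0$ on $K$ for $j\in J$, and $\bar f$ is quasiconvex on $K$. The sublevel sets of $\bar f$ in $K$ are closed and convex, hence weakly closed. Therefore
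$$\bar f(\bar z)+\langle\zeta,\bar z\rangle\le\operatorname{val}(u),\qquad\bar g_j(\bar z)\le0\quad(j\in J).\tag{3.4}$$

It remains to satisfy the other constraints. The convex set
$$G=\{y\in Y\mid g_i(y)\le0,\ i\in I\setminus J\}$$
contains $L$. Since $\pi$ is open, $\pi(G)$ contains a ball about $0$. By Lemma 3.3, $\pi(G)$ is dense in $Z$. Choose $z\in\pi(G)$ such that $2\bar z-z$ lies in that ball. Then $\bar z$ is a midpoint of two points of $\pi(G)$, so $\bar z=\pi\bar x$ for some $\bar x\in G$. By (3.4), $\bar x$ solves $(P_u)$.

**(c) $\Rightarrow$ (d).** Suppose that $\operatorname{val}(\pm tu)>-\infty$ for some $t>0$. Since $f\le\eta$ on $L$, the functional $u$ is bounded on $L$. So $u\in W$, and all its small multiples belong to $\Omega$.

**(d) $\Rightarrow$ (e).** For every $u\in W$, all small multiples of $u$ lie in $\Omega$. Thus (d) gives $W=\bigcup_{n\ge1}n\Sigma$, and Baire's theorem applies.

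**(e) $\Rightarrow$ (a).** Suppose that $W$ is not closed. Then $\pi^*$ is not bounded below, so there are unit vectors $\zeta_n\in Z^*$ with $\pi^*\zeta_n\to0$. Extend $\pi^*\zeta_n$ to $w_n\in X^*$ with the same norm. After discarding finitely many terms, we can choose $y_n\in Y$ so that
$$\|w_n\|\to0,\qquad\|w_n\|_W\le2,\qquad\rho(y_n)\le2,\qquad\langle w_n,y_n\rangle=-1.$$
For $r\in\mathbb N$, let $\Sigma_r$ be the set of $u\in W$ such that $(P_u)$ has a solution of norm at most $r$. It suffices to show that each $\Sigma_r$ is nowhere dense in $W$.

Suppose that some $\Sigma_r$ is not. Then its closure contains a closed ball of radius $2\tau>0$ about a point $u\in\Sigma_r$. Choose
$$u_n=u+\tau w_n+e_n\in\Sigma_r\quad\text{with}\quad\|e_n\|_W\to0 .$$
Evaluating at a solution of $(P_{u_n})$ of norm at most $r$ gives $\operatorname{val}(u_n)\ge\operatorname{val}(u)-r\|u_n-u\|$. Hence
$$\liminf_{n\to\infty}\operatorname{val}(u_n)\ge\operatorname{val}(u).\tag{3.5}$$

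Let $\bar x$ solve $(P_u)$, and put $J_1=\{j\in J\cap I^<\mid g_j(\bar x)=0\}$. By Lemma 3.4 and (3.1), for $h\in Y$ with $\rho(h)\le1$,
$$g_j(\bar x+h)=\ell_j(h)^{k_j}+O(\rho(h)^{k_j+1})\qquad(j\in J_1),$$
$$(f+u)(\bar x+h)=\operatorname{val}(u)+\ell_0(h)+O(\rho(h)^2).$$
Here all the $\ell_j$ are linear with $|\ell_j|\le\kappa\rho$. For $j\in J_1$, the integer $k_j$ is odd and $\ell_j(\bar x)>0$.

The map $\Lambda=(\ell_j)_{j\in J_1\cup\{0\}}$ has finite-dimensional range. Fix a linear right inverse $R\colon\Lambda(Y)\to Y$, and put $v_n=y_n-R\Lambda y_n$. The sequence $\{\Lambda y_n\}$ is bounded, so $\{R\Lambda y_n\}$ is bounded in the norm of $X$. Consequently,
$$\Lambda v_n=0,\qquad\sup_n\rho(v_n)<\infty,\qquad\langle w_n,v_n\rangle\to-1 .$$

Choose $\varepsilon>0$ with $\varepsilon|\ell_0(\bar x)|\le\tau/2$. For small $s>0$ put $x_n=\bar x+s(v_n-\varepsilon\bar x)$. Uniformly in $n$,
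$$g_j(x_n)=-\big(s\varepsilon\ell_j(\bar x)\big)^{k_j}+O(s^{k_j+1})\qquad(j\in J_1).$$
For the other $j\in J\cap I^<$ we have $g_j(x_n)=g_j(\bar x)+O(s)$ with $g_j(\bar x)<0$. The functions with index in $I\setminus I^<$ vanish on $Y$. So for all sufficiently small $s$, every $x_n$ satisfies all constraints in $J$.

By Lemma 3.3, $x_n$ is a $\rho$-limit of feasible points. Since $f+u_n$ is $\rho$-continuous, $\operatorname{val}(u_n)\le(f+u_n)(x_n)$. For fixed $s$, we have $\langle w_n,x_n\rangle\to-s$ and $|\langle e_n,x_n\rangle|\le\|e_n\|_W\,\rho(x_n)\to0$. Therefore
$$\limsup_{n\to\infty}\operatorname{val}(u_n)\le\operatorname{val}(u)-s\varepsilon\ell_0(\bar x)-\tau s+\kappa s^2\le\operatorname{val}(u)-\frac{\tau s}2+\kappa s^2 .$$
For small $s$ this contradicts (3.5). $\square$

To compare Theorem 3.5 with [8], we use the following property of Legendre forms.

**Lemma 3.6.** *Let $\sigma$ be a continuous seminorm on a closed subspace $Y$ of a Hilbert space. Suppose that $|Q|\le\kappa\sigma^2$ on $Y$ for a Legendre form $Q$. Then $\ker\sigma$ is finite-dimensional, and $\sigma(y)\ge\gamma\operatorname{dist}(y,\ker\sigma)$ on $Y$ for some $\gamma>0$.*

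*Proof.* If no such $\gamma$ exists, there are unit vectors $y_n\in Y$, orthogonal to $\ker\sigma$, with $\sigma(y_n)\to0$. A subsequence converges weakly. Its limit lies in $\ker\sigma$ and is orthogonal to it, so the limit is $0$. Since $Q(y_n)\to0$, the Legendre property gives strong convergence to $0$, which is impossible. An orthonormal sequence in $\ker\sigma$ would give the same contradiction. $\square$

**Corollary 3.7.** *Assume (A). Then (P) is stably solvable, and so has a solution, in each of the following cases.*

(i) *$X$ is a Hilbert space, and $h\mapsto D^2g_j(x)(h,h)$ is a Legendre form for some $j\in J\cup\{0\}$ and some $x\in F$.*

(ii) *Each $g_j$ with $j\in J\cup\{0\}$ is a function of finitely many continuous linear functionals.*

*Proof.* In case (i), (3.1) allows us to apply Lemma 3.6 with $\sigma=\rho$. In case (ii), $M=\ker\pi$ has finite codimension in $Y$. In both cases $\pi$ has closed range, which is condition (b). $\square$

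For convex quadratic data, case (i) with $j=0$ gives [8, Theorem 3.2], and case (ii) gives [8, Theorem 3.9]. The next example lies outside both cases.

**Example 3.8.** Let $X$ be the Sobolev space $W^{1,4}(0,1)$, and let $f(x)=\int_0^1x'(t)^4\,dt+\langle c,x\rangle$ with $c\in X^*$. Take any constraints for which (A) holds. Then $N(y)\ge\|y'\|_{L^4}$. By (3.3), $\pi$ is bounded below on $\{y\in Y\mid y(0)=0\}$, so it has closed range. Thus (P) is stably solvable.

**Remark 3.9.** The structural parts of (A) cannot be omitted, even in finite dimensions, where (a) always holds. The function $e^t$ on $\mathbb R$ shows that convexity without polynomiality is insufficient. Minimizing $x_1$ subject to $x_1\ge0$ and $x_1x_2\ge1$ shows that convexity of $F$ cannot replace quasiconvexity of the constraints. Counterexamples with objectives that are not quasiconvex are given in [3, 15].

In [16], one nonempty convex sublevel set of the objective suffices. This fails in infinite dimensions. Here and below let $\Delta x=(x_n/n)_{n\ge1}$ on $\ell^2$. On the closed unit ball, $\|\Delta x\|^2-\|x\|^2$ has the whole ball as a sublevel set, but its infimum $-1$ is not attained.

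In the rest of this section $X=\mathcal H$ is a Hilbert space and
$$f(x)=\tfrac12\langle x,Tx\rangle+\langle c,x\rangle,\qquad g_i(x)=\tfrac12\langle x,T_ix\rangle+\langle c_i,x\rangle+\alpha_i\quad(i\in I).\tag{3.6}$$
All the operators are bounded and self-adjoint, and the $T_i$ are positive semidefinite.

In connection with their Eaves-type theorem, which assumes a Legendre form, Dong and Tam [8, Section 4] asked for a verifiable necessary and sufficient condition for solvability. One is obtained by adapting the finite-dimensional elimination procedure of Caron and Obuchowska [5] (see also [17]). For $E\subset I$ put
$$\mathcal R(E)=\{v\in\ker T\mid\langle c,v\rangle\le0,\ \ T_iv=0\text{ and }\langle c_i,v\rangle\le0\text{ for }i\in E\}.$$
Define $I_0=I$ and
$$I_{k+1}=\{i\in I_k\mid\langle c_i,v\rangle=0\text{ for all }v\in\mathcal R(I_k)\}.$$
These sets decrease, and $I_{m+1}=I_m$.

**Theorem 3.10 (Eaves-type Theorem).** *Consider (P) with the data (3.6). Suppose that $F\ne\emptyset$ and that $\langle x,Tx\rangle$ is a nonnegative Legendre form. Then (P) has a solution if and only if*
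$$\langle c,v\rangle=0\quad\text{for all }v\in\mathcal R(I_m).\tag{3.7}$$

*Proof.* Let $F_k$ be the set defined by the constraints in $I_k$. Since $\mathcal R(I_k)$ is a convex cone, it contains a vector $v$ with $\langle c_i,v\rangle<0$ for all $i\in I_k\setminus I_{k+1}$. For $x\in F_{k+1}$ and large $t$, we have $x+tv\in F_k$ and $f(x+tv)\le f(x)$. Hence $\inf_Ff=\inf_{F_m}f$. If (3.7) fails, then $f$ tends to $-\infty$ along a ray in $F_m$, so (P) has no solution.

Suppose that (3.7) holds, and put $V=\ker T\cap\bigcap_{i\in I_m}\ker T_i$. The image of $V$ under $v\mapsto(\langle c,v\rangle,(\langle c_i,v\rangle)_{i\in I_m})$ meets the nonpositive orthant only at $0$. By Stiemke's lemma, such a subspace is orthogonal to a vector with positive coordinates. Thus $c+\sum_{i\in I_m}\lambda_ic_i\in V^\perp$ for some $\lambda_i>0$.

The operator $S=T+\sum_{i\in I_m}\lambda_iT_i$ has kernel $V$. By Lemma 3.6 with $\sigma(x)=\|S^{1/2}x\|$, its range is closed, and so equals $V^\perp$. Completing the square shows that $f+\sum_{i\in I_m}\lambda_ig_i$ is bounded from below on $\mathcal H$. Hence $f$ is bounded from below on $F$, and Corollary 3.7 applies. $\square$

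By Lemma 3.6, $\ker T$ is finite-dimensional here. Given a basis of it, (3.7) can be checked by finitely many finite-dimensional linear programs.

We now drop the Legendre hypothesis and express Theorem 3.5 through the operators. Let $P_Y$ be the orthogonal projection onto $Y$. For $E\subset I$ put
$$S_E=P_Y\Big(T+\sum_{i\in E}T_i\Big)\Big|_Y,\qquad c^E=-\sum_{i\in E}c_i .$$
We write $f_c$ and $J(c)$ to show the dependence of $f$ and $J$ on $c$.

**Theorem 3.11 (Frank-Wolfe-type Theorem 2).** *Consider (P) with the data (3.6), and let $F\neq\emptyset$.*

(i) *Suppose that $f$ is quasiconvex and bounded from below on $F$. Then the statements (a)–(e) of Theorem 3.5 hold if and only if $S_J$ has closed range.*

(ii) *Suppose that $T$ is positive semidefinite. Then each $f_{c^E}$ is bounded from below on $F$. Every $f_c$ that is bounded from below on $F$ attains its infimum there if and only if $S_{J(c^E)}$ has closed range for every $E\subset I$.*

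*Proof.* (i) Let $B=P_YT|_Y$, with negative part $B^-$. Suppose that $B^-$ has rank at least two. Then the negative spectral subspace of $B$ contains a vector $y\ne0$ with $Df(x_0)y=0$. For small $t>0$, both points $x_0\pm ty$ are feasible and have a smaller value of $f$ than $x_0$. This contradicts quasiconvexity.

So either $B^-=0$, or $B^-y=\mu\langle e,y\rangle e$ with $\mu>0$, $\|e\|=1$ and $Be=-\mu e$. In the second case, (3.1) gives $\mu|\langle e,y\rangle|=|\langle e,By\rangle|\le\kappa\rho(y)$. In both cases $\langle y,B^-y\rangle\le\kappa\rho(y)^2$.

Define
$$S=S_J+2B^-=|B|+\sum_{j\in J}P_YT_j|_Y,\qquad\Gamma y=\big(S^{1/2}y,\ (Dg_j(x_0)y)_{j\in J\cup\{0\}}\big).$$
The definition of $N$ gives $N(y)\le\kappa\|\Gamma y\|$. By (3.1) and the bound on $B^-$, we have $\|\Gamma y\|\le\kappa\rho(y)$. In view of (3.3), condition (b) holds if and only if $\Gamma$ has closed range. By Proposition 2.3, this is equivalent in turn to closed range of $S^{1/2}$, of $S$, and of $S_J$.

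(ii) On $\mathcal H$ we have
$$f_{c^E}+\sum_{i\in E}g_i\ge\sum_{i\in E}\alpha_i .$$
Hence $f_{c^E}$ is bounded from below on $F$, and $E\subset J(c^E)$.

Now let $f_c$ be bounded from below on $F$, with sublevel set $L$ as in Section 2, and put $E=J(c)$. By Lemma 2.5, the quadratic forms of $T$ and of $T_i$, $i\in E$, are bounded on $L-L$. They are squares of seminorms, so they are also bounded on $L$. Since $g_i$ is bounded on $L$ for $i\in E$, so is $\langle c_i,\cdot\rangle$. Thus $L$ lies in a sublevel set of $f_{c^E}$, which gives $J(c^E)\subset E$. Therefore $J(c)=J(c^E)$, and sufficiency follows from (i).

Conversely, suppose that every finite infimum is attained. Then each problem with $c=c^E$ is stably solvable, and (i) shows that $S_{J(c^E)}$ has closed range. $\square$

Both alternatives can occur for the same $T$ and $F$.

**Example 3.12.** Let $\mathcal H=\ell^2\times\ell^2$, $a=(1/n)_{n\ge1}$, $T(y,z)=(y,0)$, $m=1$, and
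$$g_1(y,z)=\tfrac12\|\Delta z-y\|^2-\langle a,z\rangle+1 .$$
The vectors $z^k=k^{-1/2}(1,2,\dots,k,0,\dots)$ satisfy $\|\Delta z^k\|=1$ and $\langle a,z^k\rangle=\sqrt k$. Hence $g_1(y,z^k)\to-\infty$ for every $y$. In particular, $Y=\mathcal H$.

If $c=(b,0)$, then $J=\emptyset$ and $S_J=T$ has closed range. So (P) is stably solvable, although $T$ has infinite rank and does not define a Legendre form. The set $L$ is unbounded but contains no ray, since $\ker T\cap\ker T_1=\{0\}$ and $L$ is defined by convex quadratic inequalities with these Hessians.

If $c=(0,a)=-c_1$, then $J=\{1\}$. The operator $T+T_1$ is injective but not bounded below, so its range is not closed. Hence $(P_u)$ has no solution for generic $u\in\Omega$.

The next example shows that the $2^m$ conditions in Theorem 3.11(ii) are independent. In particular, Theorem 3.11(i) can apply when $S_E$ has nonclosed range for every $E\neq J$.

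**Example 3.13.** Let $\mathcal B$ be any family of subsets of $I$. For $E\in\mathcal B$, let $\mathcal H_E=\ell^2\times(\ell^2)^E$, with points $x=(z,(y_i)_{i\in E})$. Put
$$q_0(x)=\Big\|\Delta z+\sum_{i\in E}y_i\Big\|^2,\qquad q_i(x)=\|y_i\|^2\ \ (i\in E),\qquad q_i(x)=\|x\|^2\ \ (i\in I\setminus E).$$
For $J\subset I$, consider the operator of the form $q_0+\sum_{i\in J}q_i$. If $J\not\subset E$, it is invertible. If $J\subset E$, it equals $A^*A$, where $Ax=(\Delta z+\sum_{i\in E}y_i,(y_i)_{i\in J})$. The operator $A$ is surjective when $J\ne E$. When $J=E$, it is injective but not bounded below. So the range fails to be closed exactly when $J=E$.

Let $\mathcal H=\big(\bigoplus_{E\in\mathcal B}\mathcal H_E\big)\oplus\mathbb R^m$, with coordinates $t_i$ on $\mathbb R^m$. Let $Q_i$ be the direct sum of the forms $q_i$. Take $g_i=Q_i-t_i$, and take $Q_0$ as the quadratic part of $f$. Then $Y=\mathcal H$ and $f_{c^J}=Q_0+\sum_{i\in J}t_i$. The variables $t_i$ with $i\notin J$ can increase freely, so $J(c^J)=J$. Thus the problem with $c=c^J$ is stably solvable if and only if $J\notin\mathcal B$.

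**Remark 3.14.** The criterion also depends on the constants $\alpha_i$. On $\ell^2$, take $f=0$ and $g_1(x)=\|\Delta x\|^2+\alpha_1$. For $\alpha_1=0$ we have $Y=\{0\}$, and (P) is stably solvable. For $\alpha_1=-1$ we have $S_J=2\Delta^2$, so (P) is not stably solvable, although every feasible point solves it. Thus closedness of $W$ is not necessary for one particular problem to have a solution.

## 4. Conclusions

For quasiconvex polynomial programs satisfying (A) in a real Banach space, closedness of $W$ guarantees a solution and characterizes stable solvability. When $W$ is not closed, generic perturbations in $W$ have no solution. For a quadratic objective and convex quadratic constraints in a Hilbert space, the condition reduces to closed range of the single operator $S_J$.

We measured the solvable perturbations only by Baire category, and the following question remains open. If $W$ is not closed, must $\Sigma$ be $\sigma$-porous in $W$?

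## References

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis, *NP-hardness of deciding convexity of quartic polynomials and related problems*, Math. Program. **137** (2013), 453–476.

[2] B. Bank and R. Mandel, *Parametric Integer Optimization*, Akademie-Verlag, Berlin, 1988.

[3] E. G. Belousov and D. Klatte, *A Frank-Wolfe type theorem for convex polynomial programs*, Comput. Optim. Appl. **22** (2002), 37–48.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] R. J. Caron and W. T. Obuchowska, *An algorithm to determine boundedness of quadratically constrained convex quadratic programmes*, European J. Oper. Res. **80** (1995), 431–438.

[6] A. Del Pia and B. Sommerfeld, *Frank-Wolfe theorems for mixed integer quadratic optimization*, arXiv:2611.15055, 2026.

[7] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

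[8] V. V. Dong and N. N. Tam, *On the solution existence of convex quadratic programming problems in Hilbert spaces*, Taiwanese J. Math. **20** (2016), 1417–1436.

[9] V. V. Dong and N. N. Tam, *On the solution existence of nonconvex quadratic programming problems in Hilbert spaces*, arXiv:1604.04841, 2016.

[10] R. J. Duffin, *Clark's theorem on linear programs holds for convex programs*, Proc. Natl. Acad. Sci. USA **75** (1978), 1624–1626.

[11] M. Fabian, J. H. M. Whitfield and V. Zizler, *Norms with locally Lipschitzian derivatives*, Israel J. Math. **44** (1983), 262–276.

[12] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart. **3** (1956), 95–110.

[13] S. Gonzalez Zerbo, A. Maestripieri and F. Martínez Pería, *Quadratic programming with one quadratic constraint in Hilbert spaces*, arXiv:2303.05204, 2023.

[14] J. H. Lee, X. Li and T.-S. Pham, *An extension of the Frank–Wolfe theorem*, arXiv:2612.08692, 2026.

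[15] Z.-Q. Luo and S. Zhang, *On extensions of the Frank-Wolfe theorems*, Comput. Optim. Appl. **13** (1999), 87–110.

[16] J. E. Martínez-Legaz, D. Noll and W. Sosa, *Non-polyhedral extensions of the Frank and Wolfe theorem*, in *Splitting Algorithms, Modern Operator Theory, and Applications*, Springer, 2019, 309–329.

[17] W. T. Obuchowska, *On generalizations of the Frank-Wolfe theorem to convex and quasi-convex programmes*, Comput. Optim. Appl. **33** (2006), 349–364.

[18] I. E. Schochetman, R. L. Smith and S.-K. Tsui, *On the closure of the sum of closed subspaces*, Int. J. Math. Math. Sci. **26** (2001), 257–267.
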